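\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathpazo,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\Fr}{\operatorname{Frac}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\fp}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{ON THE SET OF STRONGLY STABLE FRACTIONAL MATCHINGS UNDER SUBSTITUTABILITY AND THE LAW OF AGGREGATE DEMAND}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a many-to-many market with multi-unit contracts, in which every agent has a single-valued choice function satisfying substitutability and the law of aggregate demand, we prove that a fractional matching is strongly stable if and only if it is a lottery over one connected set of stable matchings. Strong stability means stability under every extension of the choice functions to fractional bundles that keeps the two axioms. We show that it agrees with the classical notion for strict responsive preferences, and with ex ante stability for M$^\natural$-concave valuations without ties. The law of aggregate demand cannot be dropped. Under the same axioms, in markets without two sides, the strongly stable fractional matchings form a contractible union of cubes with half-integral vertices.
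\end{abstract}

\noindent\textit{MSC2020 subject classification:} Primary: 91B68; secondary: 90C27.

\section{Introduction.}

A fractional matching records the probability with which each contract is signed, or the share of time for which it is in force. Even when it is a lottery over stable matchings, a firm and a worker may both wish to raise their joint probability at the cost of partners they like less. Roth \textit{et al.} \cite{RRV} call a fractional matching of a marriage market \emph{strongly stable} when no such pair exists. In school choice, Kesten and \"Unver \cite{KU} call this property ex ante stability.

Neme and Oviedo \cite{NO} determine which lotteries are strongly stable in a many-to-one market with strict and responsive preferences. Take a stable matching $\mu$, and apply to it any subset of the cycles (rotations) available at $\mu$. The resulting stable matchings form a \emph{connected set} $\M_\mu$. Their main theorem says that the set of strongly stable fractional matchings is
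\begin{equation}\label{eq:main}
SSF=\bigcup_{\mu\text{ stable}}\Conv(\M_\mu).
\end{equation}
For many-to-many markets given by rankings and quotas, the corresponding description is contained in the work of Dean and Munshi \cite{DM} on rotations for the stable allocations of Ba\"{\i}ou and Balinski \cite{BB}. Karzanov \cite{Kmixed} gives a rotation description for a related model with weak rankings. All of these results rely on each agent ranking individual partners.

The theory of deterministic matchings needs much less. Substitutability and the law of aggregate demand make the stable matchings a distributive lattice (Alkan and Gale \cite{AG}, Fleiner \cite{Fl03}). Cycles, which go back to Irving and Leather \cite{IL}, have been constructed for quota-filling choice functions by Faenza and Zhang \cite{FZ}, under the law of aggregate demand by Bonifacio \textit{et al.} \cite{BJNO}, and with multi-unit contracts by Karzanov \cite{Kposet}. On the fractional side, the closest work is that of Imamura and Kawase \cite{IK}, who define ex ante stability for M$^\natural$-concave valuations, with ties allowed. They prove existence, and a lattice structure for a fair refinement. They also show that fractional choices depend only on ordinal preferences, and that every ex ante stable allocation is a lottery over stable matchings. These results do not say which lotteries are ex ante stable.

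We prove (\ref{eq:main}) for all two-sided many-to-many markets with multi-unit contracts whose choice functions are single-valued, substitutable, and satisfy the law of aggregate demand (Theorem \ref{th:main}). In this generality an agent's choices among integer bundles do not determine her choices among fractional ones. We therefore call a fractional matching strongly stable if it is stable, in the sense of Alkan and Gale, for \emph{every} extension of the choice functions that keeps the two axioms. The main step is to show that a single extension of a suitable kind, which we call \emph{rigid}, already rules out everything outside the right-hand side of (\ref{eq:main}). Every choice function in our class has a rigid extension, obtained by rationing contracts independently. The concave closure of an M$^\natural$-concave valuation without ties also gives one. Hence we recover the theorem of \cite{NO}, and we determine the whole ex ante stable set of \cite{IK} when there are no ties (Corollary \ref{cor:exante}).

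Some condition such as rigidity is needed, since other extensions can have more stable points even for responsive preferences. Theorem \ref{th:chain} characterizes the fractional matchings that are stable for \emph{at least one} extension. All of them are lotteries over chains of stable matchings, which generalizes the first theorem of \cite{NO}. We also show that the law of aggregate demand cannot be removed (Proposition \ref{pr:lad}), and we extend the characterization to markets without sides, such as roommates markets (Theorem \ref{th:nosides}).

Several of our tools are borrowed. We describe stable matchings as fixed points, following Adachi \cite{Ad}, Fleiner \cite{Fl03} and Hatfield and Milgrom \cite{HM}. The use of nonexpansive maps in stable matching is due to Feder \cite{Fe}, and rounding at a common threshold appears in Teo and Sethuraman \cite{TS}. Our extensions start from the interpolations of Owen \cite{Ow} and Lov\'asz \cite{Lo}. The new ingredient is a comparison of variances. For an agent with a rigid extension, the contracts of which she wants more carry at least as much rounding variance as her other contracts. Stability gives the reverse inequality in the aggregate, and the case of equality produces the cycles.

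Section 2 presents the market and the extensions. Section 3 defines strong stability, proves the chain decomposition, and introduces rigidity and cycles. Section 4 contains the characterization and its consequences. All lemmas are proved in the Appendix.

\section{Preliminary Results.}

There are a finite set $V$ of agents and a finite set $E$ of contracts. Each contract $e$ joins two distinct agents and has a positive integer capacity $b_e$. Let $E_v$ be the set of contracts of agent $v$. A \emph{fractional matching} is a vector in $B=\{x\in\mathbb R^E:0\le x\le b\}$, and a \emph{matching} is an integer vector in $B$. We write $x_v$ and $B_v$ for the restrictions of $x$ and $B$ to $E_v$.

The symbols $\vee,\wedge,\fl{\cdot},\ce{\cdot}$ act coordinatewise, and $\fp{t}=t-\fl t$. We write $|z|$ for the sum of the coordinates of $z$ and $\Fr(z)$ for the set of its non-integer coordinates. The unit vectors are $\chi_i$, and $\chi_J=\sum_{i\in J}\chi_i$.

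A \emph{choice function} of $v$ is a map $C$ with $C(z)\le z$, either from $B_v$ to itself or from the set of integer points of $B_v$ to itself. Its \emph{rejection function} is $R(z)=z-C(z)$.

\begin{definition}
A choice function $C$ is \textbf{regular} if, whenever $z'\le z$,
\begin{enumerate}
\item $C(z')\ge C(z)\wedge z'$ (substitutability), and
\item $|C(z')|\le |C(z)|$ (law of aggregate demand).
\end{enumerate}
A \textbf{market} consists of $V,E,b$ and a regular choice function $C_v$ on the integer points of $B_v$ for each agent $v$. It is \textbf{two-sided} if $V$ is divided into firms $F$ and workers $W$, and each contract joins a firm and a worker.
\end{definition}

The following notions apply to any profile of regular choice functions, on integer or on real boxes. A bundle $x$ is \emph{acceptable} to $v$ if $C_v(x)=x$. At such a bundle, $v$ \emph{wants} the contract $e$ if $C_v(x\vee b_e\chi_e)\ne x$. This implies $x_e<b_e$. The \emph{closure} $\bar x$ equals $x$ on the wanted contracts and $b$ on the others. A vector $x\in B$ is \emph{stable} if each $x_v$ is acceptable to $v$ and no contract is wanted by both of its agents. We denote by $S$ the set of stable matchings of the market.

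We call a map $G$ on a box \emph{monotone nonexpansive} if $y\le y'$ implies $G(y)\le G(y')$ and $|G(y')|-|G(y)|\le |y'|-|y|$. Comparing its values at $y\wedge y'$ and $y\vee y'$ shows that such a map is continuous. The first lemma collects standard facts (see \cite{AG}).

\begin{lemma}\label{le:basic}
Regular choice functions have the following properties.
\begin{enumerate}
\item If $C(z)\le z'\le z$, then $C(z')=C(z)$ (consistency). Also, $C(z\vee z')=C(C(z)\vee z')$ for all $z,z'$ (path independence).
\item $R$ is monotone nonexpansive.
\item For acceptable $x$, we have $C(z)=x$ if and only if $x\le z\le\bar x$. In particular, if $C(z)=x$ and $z_e=b_e$, then $e$ is not wanted at $x$.
\item A vector $x$ is stable if there are offers $z^v$ with $C_v(z^v)=x_v$ for all $v$, such that each contract $e$ has $z^v_e=b_e$ for at least one of its agents.
\end{enumerate}
\end{lemma}

The next lemma carries information from integer points to fractional ones.

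\begin{lemma}\label{le:linear}
Let $G$ be monotone nonexpansive, let $\epsilon\in\{1,-1\}$, and let $\pi$ be an injective map on a set $I$ of coordinates. If $G(y+\epsilon\chi_i)=G(y)+\epsilon\chi_{\pi(i)}$ for all $i\in I$, then
\[
G\Big(y+\epsilon\sum_{i\in I}t_i\chi_i\Big)=G(y)+\epsilon\sum_{i\in I}t_i\chi_{\pi(i)}
\]
for all $t\in[0,1]^I$ (for all $t\in\{0,1\}^I$ if $G$ is defined on an integer box).
\end{lemma}

\subsection{Extensions to Fractional Bundles.}

An \emph{extension} of $C_v$ is a regular choice function $\hat C_v$ on the real box $B_v$ that agrees with $C_v$ at integer points. We write $\hat R_v$ for its rejection function. We use three constructions.

The first two need only $C_v$. For $y\in B_v$ put
\[
\tilde R(y)=\Ex\,R_v(\fl{y+\theta}),
\]
where the coordinates of $\theta$ are uniform on $[0,1)$, and are either independent or all equal. The random integer offer $\fl{y+\theta}$ has mean $y$, so $y-\tilde R(y)$ is the agent's expected choice. Averaging over $\theta$ shows that $\tilde R$ is monotone nonexpansive. For $z\in B_v$, let $y(z)$ be the least solution in $B_v$ of
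\begin{equation}\label{eq:ration}
y=b\wedge(z+\tilde R(y)),
\end{equation}
which exists by Tarski's theorem. Every solution satisfies $y\ge z$. Define
\begin{equation}\label{eq:ext}
\hat C_v(z)=y(z)-\tilde R(y(z))=z\wedge\big(b-\tilde R(y(z))\big).
\end{equation}
In words, each contract is offered more and more often, until the agent takes $z_e$ units of it on average or it is always fully available. According to the law of $\theta$, we speak of the \emph{independent} or the \emph{comonotone} extension.

\begin{lemma}\label{le:ration}
In both cases, (\ref{eq:ext}) defines an extension of $C_v$.
\end{lemma}

The third construction uses expected utility. A \emph{valuation} is a function $u$ from the integer points of $B_v$ to $\mathbb R\cup\{-\infty\}$ with $u(0)=0$. It is \emph{M$^\natural$-concave} if, for all $x,y$ of finite value and every $e$ with $x_e>y_e$, we have $u(x)+u(y)\le u(x-d)+u(y+d)$ either for $d=\chi_e$ or for some $d=\chi_e-\chi_{e'}$ with $x_{e'}<y_{e'}$. It is \emph{without ties} if it has a unique maximizer $C_v(z)$ on $\{y:y\le z\}$ for each integer $z\in B_v$. Its \emph{concave closure} $\bar u(y)$ is the largest expected value of $u$ over lotteries with mean $y$.

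\begin{lemma}\label{le:concave}
Let $u$ be M$^\natural$-concave and without ties. For each $z\in B_v$, the function $\bar u$ has a unique maximizer $C^u(z)$ on $\{y:y\le z\}$. The choice function $C^u$ is regular and extends $C_v$.
\end{lemma}

Regularity is due to Murota and Yokoi \cite{MY} at integer points, and to Imamura and Kawase \cite{IK} at real points after tie-breaking. We include a proof because we also need uniqueness. For valuations without ties, the \emph{ex ante stability} of \cite[Definition 2.3]{IK} is exactly stability for the extensions $C^u$.

\begin{remark}\label{re:responsive}
\textup{In the market of \cite{NO}, the contracts are the acceptable pairs and $b\equiv1$. An agent with quota $q_v$ and a strict ranking is represented by an M$^\natural$-concave valuation without ties: add up positive weights ordered by the ranking, and give value $-\infty$ to bundles above the quota. Then $C^u$ fills the quota greedily. So $x_v$ is acceptable if and only if $|x_v|\le q_v$, and $v$ wants $e$ if and only if $x_e<1$ and $\sum_{e'\succeq_v e}x_{e'}<q_v$. For a worker, whose quota is one, the second inequality implies the first. Stability for these extensions therefore says that $x$ respects the quotas and that
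\begin{equation}\label{eq:product}
\Big[q_f-\sum_{j\succeq_f w}x_{f,j}\Big]\cdot\Big[1-\sum_{i\succeq_w f}x_{i,w}\Big]=0
\end{equation}
for each acceptable pair $(f,w)$. This is the strong stability of \cite{RRV,NO}.}
\end{remark}

\begin{example}\label{ex}
Two firms with quota two have rankings $f:w_1,w_2,w_3,w_4$ and $g:w_4,w_3,w_2,w_1$. All pairs are acceptable. Workers $w_1,w_2$ prefer $g$, and workers $w_3,w_4$ prefer $f$. There are three stable matchings $\mu^1,\mu^2,\mu^3$. They give $f$ the sets $\{w_1,w_2\}$, $\{w_1,w_3\}$ and $\{w_3,w_4\}$, respectively, and give $g$ the other two workers. The vector $x^\circ=\frac12\mu^1+\frac12\mu^3$ has all its entries equal to $\frac12$. It violates (\ref{eq:product}) at $(f,w_3)$.
\end{example}

\subsection{Fixed Point Approach.}

Consider a two-sided market, with either its integer choice functions or a profile of extensions. Let $C_F$ and $R_F$ act on vectors indexed by $E$, by applying $C_f$ and $R_f$ on each $E_f$. Define $C_W$ and $R_W$ in the same way. For stable $x$ and $y$, write $x\succeq_Fy$ if $C_F(x\vee y)=x$.

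A \emph{state} is a pair $s=(p,r)\in B\times B$, integer if the choice functions are. Here $p$ is what the firms are offered and $b-r$ is what the workers are offered. Put
\[
T(p,r)=\big(b-R_W(b-r),\,R_F(p)\big),\qquad \xi(p,r)=p-r.
\]
The map $T$ is monotone nonexpansive. We write $\hat T$ when it is built from extensions. Then $\hat T=T$ on integer states.

A set $A\subseteq E$ \emph{separates} a stable vector $x$ if it contains every contract wanted by its worker and no contract wanted by its firm. Stability guarantees that such a set exists. Define the state $s^A(x)$ by $(p_e,r_e)=(b_e,b_e-x_e)$ for $e\in A$, and $(p_e,r_e)=(x_e,0)$ for $e\notin A$. The following lemma is a version of results in \cite{AG,Fl03}.

\begin{lemma}\label{le:fixed}
Let $L$ be the set of fixed points of $T$.
\begin{enumerate}
\item $(p,r)\in L$ if and only if $C_F(p)=C_W(b-r)=p-r$, and then $p-r$ is stable. If $A$ separates a stable $x$, then $s^A(x)\in L$ and $\xi(s^A(x))=x$.
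\item $L$ is closed under $\vee$ and $\wedge$. For $s,s'\in L$,
\[
\xi(s\vee s')=C_F(\xi(s)\vee\xi(s')),\qquad \xi(s\wedge s')=C_W(\xi(s)\vee\xi(s')).
\]
Hence the stable vectors form a distributive lattice under $\succeq_F$, with join $C_F(x\vee y)$ and meet $C_W(x\vee y)$, and $\xi$ is a homomorphism onto it.
\item If $s'\le s\le s''$ with $s',s''\in L$, then $s'\le T(s)\le s''$ and $|T(s)|=|s|$.
\end{enumerate}
\end{lemma}

\section{Strong Stability for Choice Functions.}

\begin{definition}
A fractional matching is \textbf{strongly stable} if it is stable for every profile of extensions. We denote the set of these vectors by $SSF$.
\end{definition}

Whether an integer vector is stable depends only on choices at integer points. Thus the integer points of $SSF$ are the stable matchings. Theorem \ref{th:main} will show that the definition agrees with (\ref{eq:product}) for responsive preferences. We begin with the weaker requirement of stability for some profile.

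\begin{theorem}\label{th:chain}
In a two-sided market, a fractional matching $x$ is stable for at least one profile of extensions if and only if
\[
x=\sum_{l=1}^k\alpha_l\mu^l,\qquad \alpha_l>0,\qquad \sum_{l=1}^k\alpha_l=1,
\]
for stable matchings $\mu^1\succ_F\dots\succ_F\mu^k$ such that
\begin{enumerate}
\item[(i)] $\fl x\le\mu^l\le\ce x$ for each $l$, and
\item[(ii)] no contract is wanted by its firm at one of these matchings and by its worker at another.
\end{enumerate}
\end{theorem}

\begin{proof}
$(\Longrightarrow)$ Fix extensions for which $x$ is stable. For a state $s$ and a number $\theta\in[0,1)$, let $s^\theta$ be the state with coordinates $\fl{s_i+\theta}$. We claim that if $s$ is a fixed point of $\hat T$, then so is every $s^\theta$.

We use induction on the size of $I=\Fr(s)$. The case $I=\emptyset$ is trivial. Otherwise let $y=\fl s$. The vector $T(y)$ is integer and at most $\hat T(s)=s$, so $T(y)\le y$. Also $|s|-|T(y)|\le|s|-|y|$, so $T(y)=y$. In the same way $\ce s$ is a fixed point. By Lemma \ref{le:fixed}(3), for each $i\in I$ there is $\pi(i)\in I$ with $T(y+\chi_i)=y+\chi_{\pi(i)}$. Monotonicity and Lemma \ref{le:linear}, applied to the single coordinate $i$, give
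\[
s=\hat T(s)\ge\hat T(y+\fp{s_i}\chi_i)=y+\fp{s_i}\chi_{\pi(i)}.
\]
Thus $\fp{s_{\pi(i)}}\ge\fp{s_i}$. Let $m$ be the largest fractional part of a coordinate of $s$. Then $\pi$ maps $\{i:\fp{s_i}=m\}$ into itself, so this set contains a cycle $\gamma$ of $\pi$. By Lemma \ref{le:linear}, $y+\chi_\gamma$ is a fixed point. Hence so is $\tilde s=s\vee(y+\chi_\gamma)$, which has fewer fractional coordinates than $s$. If $\theta+m<1$ then $s^\theta=y$, and otherwise $s^\theta=\tilde s^{\,\theta}$. The claim follows.

Now let $A$ separate $x$, and take $s=s^A(x)$. The vectors $\xi(s^\theta)$ are stable matchings, they increase with $\theta$ in the order $\succeq_F$, and their average over $\theta$ is $\xi(s)=x$. Every $s^\theta$ has $p_e=b_e$ on $A$ and $r_e=0$ outside $A$. So at most one of $p_e,r_e$ is changed by rounding, which gives (i). By Lemma \ref{le:basic}(3), $A$ separates every $\xi(s^\theta)$, which gives (ii).

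$(\Longleftarrow)$ Let $A$ be the set of contracts wanted by their workers at some $\mu^l$. By (ii) it separates each $\mu^l$. Put $s^l=s^A(\mu^l)$. For $l<l'$, the fixed point $s^l\vee s^{l'}$ has $p_e=b_e$ on $A$, has $r_e=0$ outside $A$, and is mapped by $\xi$ to $\mu^l$. It therefore equals $s^l$. Thus $s^1\ge\dots\ge s^k$.

Fix an agent $v$. Her offers in these states form a chain. Let $z^v$ be their average with weights $\alpha_l$. Each of her contracts is either always offered in full, or always offered in the amount $\mu^l_e$ and never rejected. By (i), the offers lie between $\fl{z^v}$ and $\ce{z^v}$. Assign to them, in increasing order, consecutive subintervals of $[0,1)$ of lengths $\alpha_l$. Coordinate $e$ is then rounded up on a final interval of length $\fp{z^v_e}$. So the offers have the law of $\fl{z^v+\theta}$ with all coordinates of $\theta$ equal.

For the comonotone construction we thus have $\tilde R(z^v)=z^v-x_v$, and this vector vanishes wherever $z^v_e<b_e$. Hence $y=z^v$ is the least solution of (\ref{eq:ration}) for $z=z^v$, and $\hat C_v(z^v)=x_v$. Contracts in $A$ are offered in full to their firms, and the others to their workers. By Lemma \ref{le:basic}(4), $x$ is stable for the comonotone extensions.
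\end{proof}

\noindent\textbf{Example \ref{ex} (Continued)} \textit{At $\mu^1$ the firms want nothing, and the workers want the contracts of $\mu^3$. At $\mu^3$ the workers want nothing, and the firms want the contracts of $\mu^1$. These two sets are disjoint. By Theorem \ref{th:chain}, $x^\circ$ is stable for some profile of extensions, although it violates (\ref{eq:product}). So the set of stable vectors does depend on the extensions.}

\subsection{Rigid Extensions.}

Let $\psi(t)=\fp t(1-\fp t)$ be the variance of the random rounding of $t$. For a vector put $\psi(z)=\sum_i\psi(z_i)$. The function $\psi$ is even and has period one, and
\begin{equation}\label{eq:subadd}
\psi(t+t')\le\psi(t)+\psi(t'),\quad\text{with equality only if $t$ or $t'$ is an integer.}
\end{equation}
Indeed, for $t,t'\in[0,1)$ the two sides differ by $2tt'$ if $t+t'\le1$, and by $2(1-t)(1-t')$ otherwise.

\begin{definition}
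An extension $\hat C_v$ is \textbf{rigid} if every acceptable bundle $x$, with set $U$ of wanted contracts, satisfies
\begin{equation}\label{eq:rigid}
\sum_{e\in E_v\setminus U}\psi(x_e)\le\sum_{e\in U}\psi(x_e),
\end{equation}
and if, whenever equality holds, there is an injection $\pi_v:U\cap\Fr(x)\to E_v$ with
\begin{equation}\label{eq:swap}
R_v(\fl{\bar x}+\chi_e)=R_v(\fl{\bar x})+\chi_{\pi_v(e)}\qquad\text{for all }e\in U\cap\Fr(x).
\end{equation}
\end{definition}

\begin{lemma}\label{le:rigid}
The independent extension of any regular choice function is rigid. So is $C^u$, for every M$^\natural$-concave valuation $u$ without ties.
\end{lemma}

Adding (\ref{eq:rigid}) over all agents gives the next lemma, which does not need two sides.

\begin{lemma}\label{le:local}
In any market, let $x$ be stable for a profile of rigid extensions, and let $U_v$ be the set of contracts that $v$ wants at $x$.
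\begin{enumerate}
\item Each $e\in\Fr(x)$ is wanted by exactly one agent, denoted $v(e)$. There is a permutation $\pi$ of $\Fr(x)$ that maps $\Fr(x)\cap U_v$ onto $\Fr(x)\cap(E_v\setminus U_v)$ for each $v$, satisfies $\fp{x_e}+\fp{x_{\pi(e)}}=1$, and has the two properties below.
\item Put
\[
Q(x)=\{y:\ \fl x\le y\le\ce x,\ \ y_e+y_{\pi(e)}=x_e+x_{\pi(e)}\text{ for all }e\in\Fr(x)\},
\]
and let $z^v(y)\in B_v$ equal $y$ on $U_v$ and $b$ elsewhere. Then $\hat C_v(z^v(y))=y_v$ for every $y\in Q(x)$ and \emph{every} extension $\hat C_v$. Hence $Q(x)\subseteq SSF$.
\item If $y\in Q(x)$, $e\in\Fr(x)$, $v=v(e)$ and $\fl{x_e}\le y_e+t\le\ce{x_e}$, then every extension satisfies $\hat C_v(z^v(y)+t\chi_e)=y_v+t\chi_e-t\chi_{\pi(e)}$.
\end{enumerate}
\end{lemma}

\subsection{Cycles and Connected Sets.}

Let $\mu$ be a stable matching of a two-sided market. Let $A(\mu)$ be the set of contracts wanted by their workers at $\mu$. Let $p^\mu$ equal $b$ on $A(\mu)$ and $\mu$ elsewhere. This is what the workers are willing to supply. The workers' closure $\bar\mu$ equals $\mu$ on $A(\mu)$ and $b$ elsewhere.

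\begin{definition}
A \textbf{cycle} at $\mu$ is a cyclic sequence $\sigma=(a_1,d_1,\dots,a_k,d_k)$ of distinct contracts, with $a_i\in A(\mu)$, $d_i\notin A(\mu)$ and $a_{k+1}=a_1$, such that for each $i$
\begin{equation}\label{eq:cycle}
C_W(\mu+\chi_{a_i})=\mu+\chi_{a_i}-\chi_{d_i},\qquad
C_F(p^\mu-\chi_{d_i})=\mu-\chi_{d_i}+\chi_{a_{i+1}}.
\end{equation}
Let $\Phi(\mu)$ be the set of cycles at $\mu$, and put $\delta^\sigma=\sum_i(\chi_{a_i}-\chi_{d_i})$. The \textbf{connected set} generated by $\mu$ is
\[
\M_\mu=\Big\{\mu+\sum_{\sigma\in K}\delta^\sigma:K\subseteq\Phi(\mu)\Big\}.
\]
\end{definition}

A worker who gains a unit of $a_i$ drops a unit of $d_i$, and the firm that loses it takes a unit of $a_{i+1}$ instead. Each contract determines the next one, so distinct cycles share no contract. They may share agents.

By Lemma \ref{le:basic}, $C_W(\bar\mu)=C_F(p^\mu)=\mu$. For $a\in A(\mu)$ we have $\bar\mu+\chi_a=\bar\mu\vee(\mu+\chi_a)$, so $C_W(\bar\mu+\chi_a)=C_W(\mu+\chi_a)$ by path independence. Hence the two equations in (\ref{eq:cycle}) are respectively equivalent to
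\begin{equation}\label{eq:cycleR}
R_W(\bar\mu+\chi_{a_i})=R_W(\bar\mu)+\chi_{d_i},\qquad
R_F(p^\mu-\chi_{d_i})=R_F(p^\mu)-\chi_{a_{i+1}}.
\end{equation}

Karzanov \cite{Kposet} proves the next statement for his rotations. We give a short proof for the definition above.

\begin{lemma}\label{le:covers}
The vectors $\mu+\delta^\sigma$, for $\sigma\in\Phi(\mu)$, are exactly the stable matchings immediately below $\mu$ in the order $\succeq_F$.
\end{lemma}

The cycles of \cite{NO} have the same property (Lemmas 4 and 5 there). So in a responsive many-to-one market, $\M_\mu$ is the connected set of that paper.

\section{A characterization by connected sets.}

We can now prove the main result. Recall that all choice functions of a market are regular.

\begin{theorem}\label{th:main}
For a fractional matching $x$ of a two-sided market, the following are equivalent.
\begin{enumerate}
\item[(a)] $x$ is strongly stable.
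\item[(b)] $x$ is stable for some profile of rigid extensions.
\item[(c)] $x\in\Conv(\M_\mu)$ for some stable matching $\mu$.
\end{enumerate}
Moreover, each such $x$ has a unique representation $x=\mu+\sum_{\sigma\in K}t_\sigma\delta^\sigma$ with $\mu\in S$, $K\subseteq\Phi(\mu)$ and $0<t_\sigma<1$.
\end{theorem}

\begin{proof}
$(a)\Longrightarrow(b)$. The independent extensions are rigid by Lemma \ref{le:rigid}.

$(b)\Longrightarrow(c)$. Apply Lemma \ref{le:local}. Let $I_W$ and $I_F$ be the sets of fractional contracts wanted by their workers and by their firms, respectively. They partition $\Fr(x)$, and $\pi$ exchanges them. So each cycle of $\pi$ has the form $\sigma=(a_1,d_1,\dots,a_k,d_k)$ with $a_i\in I_W$ and $d_i\in I_F$. Also, there is $t_\sigma\in(0,1)$ with $\fp{x_{a_i}}=t_\sigma$ and $\fp{x_{d_i}}=1-t_\sigma$ for all $i$.

Obtain $\mu$ by rounding $x$ down on $I_W$ and up on $I_F$. Then $x=\mu+\sum_\sigma t_\sigma\delta^\sigma$. Since $\mu$ is an integer point of $Q(x)$, it is a stable matching. It remains to show that each $\sigma$ belongs to $\Phi(\mu)$.

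Let $z^W$ and $z^F$ collect the vectors $z^v(\mu)$ of the workers and of the firms. Lemma \ref{le:local}(3), with $t=1$ and $t=-1$, gives
\[
C_W(z^W+\chi_{a_i})=\mu+\chi_{a_i}-\chi_{d_i},\qquad
C_F(z^F-\chi_{d_i})=\mu-\chi_{d_i}+\chi_{a_{i+1}}.
\]
As $\mu\le z^W$, consistency yields the first equation of (\ref{eq:cycle}). In particular $a_i\in A(\mu)$.

A contract that its worker does not want at $x$ is offered in full in $z^W$, and $C_W(z^W)=\mu$. Such a contract is therefore not in $A(\mu)$. Thus every contract of $A(\mu)$ is wanted at $x$ by its worker, and hence not by its firm. It follows that $d_i\notin A(\mu)$ and $p^\mu\le z^F$. Since $a_{i+1}\in A(\mu)$,
\[
\mu-\chi_{d_i}+\chi_{a_{i+1}}\le p^\mu-\chi_{d_i}\le z^F-\chi_{d_i}.
\]
Consistency now yields the second equation of (\ref{eq:cycle}).

$(c)\Longrightarrow(a)$. Write $x=\mu+\sum_{\sigma\in\Phi(\mu)}t_\sigma\delta^\sigma$ with $t_\sigma\in[0,1]$. Let $x^+$ have value $t_\sigma$ on the contracts $a_i$ of each $\sigma$, and value zero elsewhere. Define $x^-$ likewise with the contracts $d_i$. Then $x=\mu+x^+-x^-$.

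Take any profile of extensions. The maps $a_i\mapsto d_i$ and $d_i\mapsto a_{i+1}$ are injective on the union of the cycles, because the cycles are disjoint. By (\ref{eq:cycleR}) and Lemma \ref{le:linear},
\[
\hat R_W(\bar\mu+x^+)=R_W(\bar\mu)+x^-,\qquad \hat R_F(p^\mu-x^-)=R_F(p^\mu)-x^+.
\]
That is,
\begin{equation}\label{eq:offers}
\hat C_W(\bar\mu+x^+)=x=\hat C_F(p^\mu-x^-).
\end{equation}
Here the firms are offered $A(\mu)$ in full, and the workers are offered all other contracts in full. By Lemma \ref{le:basic}(4), $x$ is stable.

\emph{Uniqueness.} A representation was found in the proof of $(b)\Longrightarrow(c)$. Consider any representation, and use the independent extensions. The fractional contracts of $x$ are those of the cycles in $K$. By (\ref{eq:offers}), no $a_i$ is wanted at $x$ by its firm, and no $d_i$ by its worker. By Lemma \ref{le:local}(1), the contracts $a_i$ are then exactly the fractional contracts wanted by their workers. So $x$ determines the direction in which each coordinate is rounded to obtain $\mu$. Given $\mu$, disjointness of the cycles determines $K$ and the numbers $t_\sigma$.
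\end{proof}

Together with Lemma \ref{le:covers}, the theorem shows that the fractional set can be read off from the deterministic one.

\begin{corollary}
In a two-sided market, $SSF=\bigcup_{\mu\in S}\Conv(\M_\mu)$. This set depends only on $S$ and its order $\succeq_F$.
\end{corollary}

By Lemma \ref{le:rigid}, the extensions $C^u$ may be used in (b).

\begin{corollary}\label{cor:exante}
If all agents of a two-sided market have M$^\natural$-concave valuations without ties, then the set of ex ante stable allocations is $\bigcup_{\mu\in S}\Conv(\M_\mu)$.
\end{corollary}

This covers strict rankings under arbitrary matroid constraints on both sides. By Remark \ref{re:responsive}, the case of many-to-one markets with quotas is Theorem 2 of \cite{NO}.

Roth \textit{et al.} \cite{RRV} and Schlegel \cite{Sch} show that, with strict responsive preferences, each agent has at most one random position. A firm made of several independent departments can have more than one. Lemma \ref{le:local}(1) gives the general form of their result.

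\begin{corollary}
In any market, if $x$ is strongly stable, then the fractional contracts of each agent split into pairs $\{e,e'\}$ with $\fp{x_e}+\fp{x_{e'}}=1$.
\end{corollary}

The next result shows that a single firm violating the law of aggregate demand can destroy the characterization, however that firm evaluates lotteries.

\begin{proposition}\label{pr:lad}
Let $f$ be a firm whose choice function $C$ on sets of workers is substitutable and consistent, but violates the law of aggregate demand. There are strict rankings for the workers, and for one more firm $g$ with quota one, such that the resulting many-to-one problem has exactly two stable matchings $\mu\succ_F\nu$, and every point strictly between them violates (\ref{eq:product}) at a pair containing $g$.
\end{proposition}

\begin{proof}
The proofs of path independence and of Lemma \ref{le:basic}(3) use only substitutability and consistency, so both apply to $C$. There are a set $X$ and a worker $w\notin X$ with $|C(X\cup\{w\})|<|C(X)|$. By path independence we may assume $C(X)=X$. Then $w$ is chosen from $X\cup\{w\}$, by consistency, and at least two workers $w_1,w_2\in X$ are rejected.

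Let $g$ have the list $w_1,w_2,w$. Let $w_1$ and $w_2$ have the list $f,g$, and let $w$ have the list $g,f$. The other workers in $X$ accept only $f$, and all remaining workers accept no firm.

In a stable matching, $f$ holds its choice from the workers who like it at least as much as their assignment. This set is $X$ if $w$ works for $g$, and $X\cup\{w\}$ otherwise. In the second case $g$ must hire $w_1$. So the only candidates are $\nu$, which gives $X$ to $f$ and $w$ to $g$, and $\mu$, which gives $C(X\cup\{w\})$ to $f$ and $w_1$ to $g$. Both are stable: at $\nu$ every worker has her first choice, and at $\mu$ each firm has its choice from all workers who accept it. This also shows $\mu\succ_F\nu$. At $t\mu+(1-t)\nu$, the product in (\ref{eq:product}) for the pair $(g,w_2)$ is $(1-t)t$.
\end{proof}

\subsection{Markets without Sides.}

We now allow contracts between any two agents. A stable matching need not exist. The \emph{double} of the market is the two-sided market with a firm copy and a worker copy of every agent, as in \cite{DM,Kpart}. A contract between $v$ and $v'$ has two copies, each joining the firm copy of one agent to the worker copy of the other. Capacities and choice functions are inherited. The \emph{lift} of $x$ gives the value $x_e$ to both copies of $e$.

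A \emph{closed trail} is a closed walk in the graph $(V,E)$ that repeats no contract. For a closed trail $\sigma$ of even length, $\delta^\sigma$ denotes a vector that alternates between $1$ and $-1$ along $\sigma$ and vanishes elsewhere.

\begin{theorem}\label{th:nosides}
Consider any market, not necessarily two-sided.
\begin{enumerate}
\item Conditions (a) and (b) of Theorem \ref{th:main} are equivalent. They hold if and only if the lift of $x$ lies in $\Conv(\M_\mu)$ for a stable matching $\mu$ of the double.
\item $SSF$ is nonempty and contractible.
\item There is a family $\mathcal O$ of odd closed trails, depending only on the market, such that $SSF$ is a finite union of cubes
\[
\Big\{h+\sum_{\sigma\in K}t_\sigma\delta^\sigma:t\in[0,1]^K\Big\}.
\]
In each cube, $K$ is a family of even closed trails, no two trails of $K\cup\mathcal O$ share a contract, and $h$ is half-integral and is fractional exactly on the contracts of $\mathcal O$.
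\item A stable matching exists if and only if $\mathcal O=\emptyset$. In that case the vertices of these cubes are stable matchings, so every strongly stable fractional matching is a lottery over stable matchings.
\end{enumerate}
\end{theorem}

Canonical families of odd cycles are the known obstruction to the existence of a stable matching; see Tan \cite{Tan}, Fleiner \cite{Fl10} and, for our choice functions, Karzanov \cite{Kpart}. What is added here is the description of the whole fractional set. The proof uses medians, which Chen \textit{et al.} \cite{CRS} study for strongly stable fractional matchings in the classical roommates problem.

\medskip
\begin{proof}
1. The equivalence of (a) and (b) follows from Lemmas \ref{le:rigid} and \ref{le:local}(2). Use the independent extensions from now on. Both copies of an agent $v$ receive the bundle $x_v$ in the lift of $x$. So $x$ is stable if and only if its lift is, and Theorem \ref{th:main} applies to the double.

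2. Let $X$ be the set of stable vectors of the double. Write $y^*$ for the vector obtained from $y$ by exchanging the two copies of each contract. Lifting identifies $SSF$ with $\{y\in X:y^*=y\}$. We have $\hat C_W(y^*)=\hat C_F(y)^*$. Hence $\hat T$ maps the compact convex set of states of the form $(p,b-p^*)$ into itself. By Brouwer's theorem it has a fixed point there. Its image $y^0=p+p^*-b$ under $\xi$ is a symmetric point of $X$.

By Lemma \ref{le:fixed}, $X$ is a distributive lattice with continuous operations. Let $\mu_F$ and $\mu_W$ be the greatest and least stable matchings of the double. For each fixed point $s$ of $\hat T$, the states $\fl s$ and $\ce s$ are fixed points, as in the proof of Theorem \ref{th:chain}. So $\mu_F\succeq_Fy\succeq_F\mu_W$ for all $y\in X$. Let $c(t)$ be the polygonal path through a maximal chain of stable matchings from $\mu_W$ to $\mu_F$. It lies in $X$ by Lemma \ref{le:covers} and Theorem \ref{th:main}. Then $(y,t)\mapsto\hat C_F(y\vee c(t))$ contracts $X$ to $\mu_F$.

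The map $y\mapsto y^*$ exchanges join and meet in $X$. It therefore preserves the median of three elements, which is self-dual in a distributive lattice. So sending $y$ to the median of $y,y^*,y^0$ is a continuous retraction of $X$ onto its symmetric points. A retract of a contractible space is contractible.

3. Let $x\in SSF$, and take $\pi$ from Lemma \ref{le:local}. The contract $\pi(e)$ joins $v(e)$ and $v(\pi(e))$, so each cycle of $\pi$ is a closed trail. Let $\mathcal O(x)$ be the family of odd ones. For $y\in Q(x)$, the numbers $y_e-\fl{x_e}$ alternate between some $t$ and $1-t$ along each trail. On an odd trail this forces $t=\frac12$, while on an even trail $t\in[0,1]$ is free. So $Q(x)$ is a cube of the stated form, with $\mathcal O(x)$ in place of $\mathcal O$. It is determined by $\fl x$ and $\pi$. Hence there are finitely many such cubes, and their union is $SSF$.

It remains to show that $\mathcal O(x)$ is constant. Let $y\in Q(x)$. Then $\Fr(y)$ is a union of cycles of $\pi$ that includes all the odd ones. For $e\in\Fr(y)$, $v=v(e)$ and small $t>0$, Lemma \ref{le:local}(3) and consistency give
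\[
\hat C_v(y_v+t\chi_e)=y_v+t\chi_e-t\chi_{\pi(e)}.
\]
So $v$ is the agent who wants $e$ at $y$. The same formula holds for the permutation that Lemma \ref{le:local} attaches to $y$, which is therefore the restriction of $\pi$. Thus $\mathcal O(y)=\mathcal O(x)$. Each of the finitely many level sets of $\mathcal O(\cdot)$ is then a finite union of cubes, and so is closed. Since $SSF$ is connected, there is only one level set.

4. A stable matching is an integer point of $SSF$, so its existence forces $\mathcal O=\emptyset$. Conversely, if $\mathcal O=\emptyset$, the vertices of the cubes are integer points of $SSF$.
\end{proof}

\section*{Conclusions.}

The description of strongly stable fractional matchings by connected sets does not depend on rankings, quotas, or unit demand on one side. It holds in every two-sided market with single-valued choice functions that satisfy substitutability and the law of aggregate demand, and it has a half-integral counterpart in markets without sides. Independent rationing and M$^\natural$-concave expected utility without ties lead to the same set, which is the intersection of the stable sets of all extensions. Ties are not covered. With ties, an ex ante stable allocation can divide one position among three or more workers, so a different description is needed.

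\appendix
\section{Appendix}

\subsection*{Facts on discrete concavity.}

An \emph{integral base polytope} on a finite set $N$ is a set
\[
\Big\{y\in\mathbb R^N:\sum_{i\in J}y_i\le g(J)\text{ for all }J\subseteq N,\ \sum_{i\in N}y_i=g(N)\Big\},
\]
where $g$ is an integer-valued submodular function with $g(\emptyset)=0$. Its vertices are integer.

Let $u$ be an M$^\natural$-concave valuation. In the proofs that concern $u$, we give each bundle $y$ an extra coordinate $y_0=-\sum_{e\in E_v}y_e$. Constraints $y\le z$ refer only to the coordinates in $E_v$. We use the following results from Murota \cite[Chapters 4 and 6]{Mu} and Fujishige \cite[Section 3]{Fu}.

\begin{enumerate}
\item[(D1)] $\bar u=u$ at integer points. If $\bar u(x)$ and $\bar u(y)$ are finite and $x_i>y_i$ for some $i\in E_v\cup\{0\}$, then there is $j\in E_v\cup\{0\}$ with $x_j<y_j$ such that, for $d=\chi_i-\chi_j$ and all small $\varepsilon>0$,
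\[
\bar u(x)+\bar u(y)\le\bar u(x-\varepsilon d)+\bar u(y+\varepsilon d).
\]
\item[(D2)] For each vector $\rho$, the maximizers of $\bar u(y)-\rho\cdot y$ form an integral base polytope on $E_v\cup\{0\}$.
\item[(D3)] Faces of integral base polytopes, their nonempty intersections with boxes with integer bounds, and their Minkowski differences $P-P'=\{y-y':y\in P,\ y'\in P'\}$ are integral base polytopes. Each integer point of $P-P'$ is a difference of integer points of $P$ and $P'$.
\item[(D4)] An integral base polytope is a product of integral base polytopes on the blocks of a partition of its coordinates, such that the factor on a block with $n$ elements has dimension $n-1$.
\end{enumerate}

Given $z\in B_v$, linear programming duality provides \emph{prices} $\rho\ge0$, with $\rho_0=0$, that have the following property. If $P$ is the polytope in (D2), then the maximizers of $\bar u$ below $z$ are the vectors $y$ such that
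\begin{equation}\label{eq:prices}
y\in P,\qquad y\le z,\qquad y_e=z_e\text{ whenever }\rho_e>0.
\end{equation}
With the same $\rho$ and $P$, condition (\ref{eq:prices}) is sufficient for optimality below any other $z$. Indeed, it gives $\bar u(y')\le\bar u(y)+\rho\cdot(y'-y)\le\bar u(y)$ for all $y'\le z$.

\subsection*{Proofs of the lemmas.}

\begin{proof}[Proof of Lemma \ref{le:basic}]
1. If $C(z)\le z'\le z$, then $C(z')\ge C(z)$ and $|C(z')|\le|C(z)|$, so the two are equal. Next let $y=C(z\vee z')$. Substitutability gives $y\wedge z\le C(z)$. So $y=(y\wedge z)\vee(y\wedge z')\le C(z)\vee z'\le z\vee z'$, and consistency applies.

2. For $z'\le z$, substitutability gives $R(z')\le(z'-C(z))\vee0\le R(z)$. The inequality on sums is the law of aggregate demand.

3. Write $y^e=x\vee b_e\chi_e$. Suppose that $C(z)=x$ and $z_e>x_e$. By consistency $C(x\vee z_e\chi_e)=x$, so substitutability gives $x_e\ge\min\{C(y^e)_e,z_e\}$. Hence $C(y^e)\le x$, and $C(y^e)=x$ by consistency. So $e$ is not wanted, which proves $z\le\bar x$.

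Conversely, if $e$ is not wanted, then $y^e\le\bar x$ and substitutability give $x_e=C(y^e)_e\ge C(\bar x)_e$. Hence $C(\bar x)\le x$. By consistency $C$ is constant between $x$ and $\bar x$, with value $x$. The last assertion holds because a wanted contract has $\bar x_e=x_e<b_e$.

4. Each $x_v$ is acceptable by consistency. By item 3, no contract is wanted by both agents.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:linear}]
Let $\epsilon=1$; the other case is symmetric. By monotonicity, $G(y+t_i\chi_i)=G(y)+t'\chi_{\pi(i)}$ for some $t'\in[0,1]$. Nonexpansiveness gives $t'\le t_i$ and $1-t'\le1-t_i$, so $t'=t_i$. Monotonicity and injectivity now give $G(y+\sum_it_i\chi_i)\ge G(y)+\sum_it_i\chi_{\pi(i)}$. Nonexpansiveness forces equality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:ration}]
By (\ref{eq:ext}), $0\le\hat C_v(z)\le z$. The least solution $y(z)$ is nondecreasing in $z$, because the right-hand side of (\ref{eq:ration}) is nondecreasing in $y$ and $z$. So for $z'\le z$,
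\[
\hat C_v(z')\ge z'\wedge\big(b-\tilde R(y(z))\big)=z'\wedge\hat C_v(z).
\]
Also, $|\hat C_v(z)|=\Ex\,|C_v(\fl{y(z)+\theta})|$ is nondecreasing in $z$. Thus $\hat C_v$ is regular.

Let $z$ be integer and $x=C_v(z)$. Put $y^0=z$ and $y^{n+1}=b\wedge(z+R_v(y^n))$. These integer vectors increase and stay below $y(z)$, so they reach $y(z)$. We have $x\le y^0\le\bar x$. If $x\le y^n\le\bar x$, then $R_v(y^n)=y^n-x$ vanishes on the wanted contracts, so $x\le y^{n+1}\le\bar x$. Therefore $\hat C_v(z)=C_v(y(z))=x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:concave}]
Take $\rho$ and $P$ for $z$, and suppose that $x\ne y$ are both maximizers. Take $d=\chi_i-\chi_j$ from (D1). For small $\varepsilon$, both $x-\varepsilon d$ and $y+\varepsilon d$ lie below $z$, so both are maximizers. By (\ref{eq:prices}), $\rho_i=\rho_j=0$ and $\varepsilon d\in P-P$.

Intersect $P-P$ with the box spanned by $0$ and $d$. As coordinates add up to zero, the result lies on the segment from $0$ to $d$. It has integer vertices and contains $\varepsilon d$, so it contains $d$. By (D3), $P$ contains integer points $y'$ and $y'+d$. They agree wherever $\rho_e>0$, so both maximize $u$ below $y'\vee(y'+d)$. This contradicts the absence of ties.

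If $z$ is integer, the set (\ref{eq:prices}) has integer vertices by (D3). Its only point is then integer, and equals $C_v(z)$.

Finally, let $z'\le z$, $x=C^u(z)$ and $y=C^u(z')$. If substitutability fails, choose $i$ with $y_i<\min\{x_i,z'_i\}$. If the law of aggregate demand fails, choose $i=0$. In both cases $x_i>y_i$, and (D1) provides $d=\chi_i-\chi_j$ with $x_j<y_j$. For small $\varepsilon$ we have $x-\varepsilon d\le z$ and $y+\varepsilon d\le z'$. By uniqueness these bundles are strictly worse than $x$ and $y$, respectively. This contradicts (D1).
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:fixed}]
1. The equivalence restates $T(p,r)=(p,r)$. Let $x=p-r$. If both agents wanted $e$, Lemma \ref{le:basic}(3) would give $p_e=x_e=b_e-r_e$. Then $r_e=0$ and $x_e=b_e$, which is impossible for a wanted contract. In the state $s^A(x)$, each agent's offer lies between her bundle and its closure, so she chooses that bundle.

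2. Monotonicity gives $T(s\vee s')\ge s\vee s'$, and comparison with $s$ gives $|T(s\vee s')|\le|s\vee s'|$. So $s\vee s'\in L$, and similarly $s\wedge s'\in L$. By item 1, $\xi(s\vee s')=C_F(p\vee p')$ and $\xi(s\wedge s')=C_W((b-r)\vee(b-r'))$. Path independence gives the two formulas. The stable set with these operations is thus a homomorphic image of the distributive lattice $L$, which is nonempty by Tarski's theorem.

3. The bounds follow from monotonicity. Comparison with $s'$ gives $|T(s)|\le|s|$, and comparison with $s''$ gives $|T(s)|\ge|s|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:rigid}]
\textbf{The independent extension.} We first claim that
\begin{equation}\label{eq:var}
\psi(\tilde R(y))\le\psi(y)\qquad\text{for all }y\in B_v,
\end{equation}
and that in case of equality there is an injection $\pi$ on $I=\Fr(y)$ with $R_v(\fl y+\chi_i)=R_v(\fl y)+\chi_{\pi(i)}$ for all $i\in I$.

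The random offer is $\fl y+\sum_{i\in I}\eta_i\chi_i$, where the $\eta_i$ are independent Bernoulli variables with variances $\psi(y_i)>0$. Let $g(\eta)$ be the rejected vector. Let $D_ig$ be its value with $\eta_i=1$ minus its value with $\eta_i=0$. For each coordinate $j$,
\begin{equation}\label{eq:ES}
\psi(\Ex g_j)\le\operatorname{Var}g_j\le\sum_{i\in I}\psi(y_i)\,\Ex\big[(D_ig_j)^2\big].
\end{equation}
For the first inequality, put $n=\fl{\Ex g_j}$. Its two sides differ by $\Ex[(g_j-n)(g_j-n-1)]$. This is nonnegative because $g_j$ is integer, and it vanishes only if $g_j$ takes values in $\{n,n+1\}$.

The second is the Efron--Stein inequality \cite{ES}. To see its case of equality, expand $g_j$ in the orthonormal basis of products $\prod_{i\in J}(\eta_i-\Ex\eta_i)/\sqrt{\psi(y_i)}$, with coefficients $c_J$. Its two sides are $\sum_{J\ne\emptyset}c_J^2$ and $\sum_J(\#J)\,c_J^2$. They are equal only if $g_j$ is affine in $\eta$.

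By Lemma \ref{le:basic}(2), $D_ig$ is always zero or a unit vector. Adding (\ref{eq:ES}) over $j$ therefore gives (\ref{eq:var}). In case of equality, $g$ is affine and no $D_ig$ vanishes, so $D_ig$ is a constant unit vector $\chi_{\pi(i)}$. The map $\pi$ is injective, since otherwise some $g_j$ would take three values. This proves the claim.

Now let $x$ be acceptable, with wanted set $U$. Put $y=y(\bar x)$ and $m=\tilde R(y)$. Since $\hat C_v(\bar x)=x$, we have $y=x+m$. Also $y\ge\bar x$, so outside $U$ we have $y_e=b_e$ and $\psi(m_e)=\psi(x_e)$. By (\ref{eq:var}) and (\ref{eq:subadd}),
\[
\sum_{e\notin U}\psi(x_e)+\sum_{e\in U}\psi(m_e)=\psi(m)\le\psi(y)\le\sum_{e\in U}\psi(x_e)+\sum_{e\in U}\psi(m_e).
\]
This is (\ref{eq:rigid}). If it is an equality, so is (\ref{eq:var}), and the claim provides $\pi$. Both $\tilde R$ and $\hat R_v$ are monotone nonexpansive and agree with $R_v$ at integer points. By Lemma \ref{le:linear} they agree at $y$. So $\hat C_v(y)=x$, and $y\le\bar x$ by Lemma \ref{le:basic}(3). Hence $y=\bar x$, and $\pi$ satisfies (\ref{eq:swap}).

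\textbf{The extension $C^u$.} Let $x$ be acceptable, with wanted set $U$, and take $\rho$ and $P$ for $z=\bar x$. Call a coordinate in $E_v\cup\{0\}$ \emph{free} if it is not in $U$. By (\ref{eq:prices}), $\rho_e=0$ for every free contract with $x_e<b_e$.

Let $H$ be the smallest face of $P\cap\{y:\fl x\le y\le\ce x\}$ that contains $x$, where the bounds are imposed on coordinate $0$ as well. It is an integral base polytope with $x$ in its relative interior. Decompose it by (D4). The sum of $x$ over each block is an integer, so $x$ is integer on singleton blocks. If $i\ne j$ lie in the same block, then $x\pm\varepsilon(\chi_i-\chi_j)\in H$ for small $\varepsilon$. In particular $x_i$ and $x_j$ are fractional. They cannot both be free, since these two vectors would then satisfy (\ref{eq:prices}), contrary to Lemma \ref{le:concave}.

Consider a block $N$ with at least two elements. It meets $U$. If it contains no free contract, it contributes zero to the left-hand side of (\ref{eq:rigid}) and a positive amount to the right-hand side. If it contains a free contract $j$, then $N\setminus\{j\}\subseteq U$, and
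\[
\psi(x_j)=\psi\Big(\sum_{i\in N\setminus\{j\}}x_i\Big)\le\sum_{i\in N\setminus\{j\}}\psi(x_i).
\]
By (\ref{eq:subadd}), this is strict if $N$ has three or more elements. Adding over the blocks proves (\ref{eq:rigid}).

In case of equality, the non-singleton blocks are pairs $\{e,\pi_v(e)\}$, with $e\in U\cap\Fr(x)$ and $\pi_v(e)\in E_v\setminus U$. The factor on each pair is a segment with integer ends. So for each $J\subseteq U\cap\Fr(x)$, the face $H$ contains the rounding $y^J$ of $x$ that takes $e$ up and $\pi_v(e)$ down for $e\in J$, and does the opposite on the other pairs. Put $z^J=\fl{\bar x}+\chi_J$. Then $y^J\le z^J$, with equality on $U$ and wherever $x_e=b_e$. So $y^J$ and $z^J$ satisfy (\ref{eq:prices}), and $C_v(z^J)=y^J$. Taking $J=\emptyset$ and $J=\{e\}$ gives (\ref{eq:swap}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:local}]
Consider the sum
\[
\sum_{v\in V}\Big(\sum_{e\in U_v}\psi(x_e)-\sum_{e\in E_v\setminus U_v}\psi(x_e)\Big).
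\]
Each agent's term is nonnegative by rigidity. No contract is wanted by both of its agents. A contract wanted by one contributes zero to the sum, and a contract wanted by neither contributes $-2\psi(x_e)$. Therefore each fractional contract is wanted by exactly one agent, and (\ref{eq:rigid}) is an equality for every agent.

Take the injections $\pi_v$ from (\ref{eq:swap}), and note that $z^v(x)$ is the closure of $x_v$. By Lemma \ref{le:linear}, for every extension and every $y$ with $\fl x\le y\le\ce x$,
\begin{equation}\label{eq:affine}
\hat R_v(z^v(y))=R_v(\fl{z^v(x)})+\sum_{e\in U_v\cap\Fr(x)}(y_e-\fl{x_e})\chi_{\pi_v(e)}.
\end{equation}
For $y=x$ and the given rigid extension, the left-hand side is $z^v(x)-x_v$. This vector vanishes on $U_v$ and equals $b-x$ elsewhere. Comparing fractional parts shows that the image of $\pi_v$ is $\Fr(x)\cap(E_v\setminus U_v)$, and that $1-\fp{x_{\pi_v(e)}}=\fp{x_e}$. Each fractional contract lies in the domain of exactly one $\pi_v$ and in the image of exactly one. So these maps together form a permutation $\pi$.

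Subtracting the case $y=x$ from (\ref{eq:affine}) gives
\[
\hat R_v(z^v(y))=z^v(x)-x_v+\sum_{e\in U_v\cap\Fr(x)}(y_e-x_e)\chi_{\pi(e)}.
\]
For $y\in Q(x)$ we have $y_e-x_e=x_{\pi(e)}-y_{\pi(e)}$, so the right-hand side is $z^v(y)-y_v$. Each contract is offered in full to an agent who does not want it at $x$, so Lemma \ref{le:basic}(4) completes item 2. Item 3 follows by comparing (\ref{eq:affine}) at $y$ and at $y+t\chi_e$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:covers}]
Let $A=A(\mu)$ and $s=s^A(\mu)=(p^\mu,b-\bar\mu)$. We denote the coordinates of a state by $p_e$ and $r_e$. Equations (\ref{eq:cycleR}) say that
\[
T(s-\chi_{r_{a_i}})=s-\chi_{p_{d_i}},\qquad T(s-\chi_{p_{d_i}})=s-\chi_{r_{a_{i+1}}}.
\]
By Lemma \ref{le:linear}, lowering all these coordinates by one gives a fixed point $s^\sigma\le s$ with $\xi(s^\sigma)=\mu+\delta^\sigma$. So $\mu+\delta^\sigma$ is stable and strictly below $\mu$. For distinct cycles $s^\sigma\vee s^{\sigma'}=s$, so the corresponding matchings have join $\mu$ and are incomparable. It remains to show that every stable $\nu\prec_F\mu$ lies weakly below one of them.

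Let $s'$ be the meet of $s$ with a fixed point whose image is $\nu$. Then $\xi(s')=\nu$, so $I=\{i:s'_i<s_i\}$ is nonempty. By Lemma \ref{le:fixed}(3), for each $i\in I$ there is $j\in I$ with $T(s-\chi_i)=s-\chi_j$. Take a cycle $\gamma$ of the map $i\mapsto j$. By the form of $T$, it alternates between coordinates $r_a$ and $p_d$. Each such $a$ lies in $A$, since the coordinate $r_a$ of $s$ is positive. If $p_d$ follows $r_a$, then $C_W(\mu+\chi_a)=\mu+\chi_a-\chi_d$, and $d\ne a$ because $a$ is wanted.

Suppose that $d\in A$, and let $z=\mu+\chi_a+\chi_d$. Substitutability gives $C_W(z)_d\le\mu_d-1$. By consistency $C_W(z)=\mu+\chi_a-\chi_d$, so $R_W(z)=2\chi_d$. By monotonicity of $R_W$, the vector $C_W(\mu+\chi_d)$ agrees with $\mu$ outside $d$. By the law of aggregate demand, its sum lies between $|\mu|$ and $|C_W(z)|=|\mu|$. So it equals $\mu$, which contradicts $d\in A$.

Thus $\gamma$ defines a cycle $\sigma\in\Phi(\mu)$. Since $s'\le s-\chi_\gamma=s^\sigma$, we have $\nu\preceq_F\mu+\delta^\sigma$.
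\end{proof}

\end{document}
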